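# Optimal Adaptivity of Convex Neural Networks with Five Projections per Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach (2017) showed that convex neural networks with rectified linear units learn a Lipschitz function of $s$ unknown linear projections with excess risk $O(n^{-1/(s+3)}\log n)$, in any ambient dimension. We give a convex single-hidden-layer network that attains the minimax rate $n^{-1/s}$ for all $s\ge3$, without logarithmic factors. Each unit depends on at most five projections of the input, however large $s$ is. The same method attains the minimax rates $n^{-1/2}$ for projection pursuit and $n^{-2/(s+2)}$ for regression, and adapts to Hölder smoothness. The inputs are only assumed to be bounded, and a single regularization parameter serves all models. The number five cannot be lowered: for large $s$, empirical risk minimization with any rotation-invariant dictionary of units that use at most four projections loses a power of $n$. For scalar activation functions, the best possible exponent is $1/(s+2)$.

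## 1. Introduction

Learning a Lipschitz function of $d$ variables takes a number of observations that is exponential in $d$. A common remedy is to assume that the best predictor has the form
$$f_*(x)=\sum_{j=1}^kF_j(W_j^\top x),\qquad W_j\in\mathbb R^{d\times s},\tag{1}$$
with unknown $F_j$ and $W_j$. This includes:

- (a) *projection pursuit*, additive models and finite neural networks, for $s=1$;
- (b) *dependence on a subspace*, for $k=1$, with $s=d$ corresponding to no structure;
- (c) *non-linear variable selection*, when the columns of $W_1$ are coordinate vectors.

Bach (2017) proved that one convex method adapts to all these models: an infinitely wide hidden layer, with an $L_1$-constraint on the output weights. His bounds remove $d$ from the exponent, but are slower than the minimax rates by a power of $n$. This leads to the question studied here: **can a convex network with one fixed family of simple units adapt to all these models at the optimal rates?**

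The answer depends on how many projections a unit may use. It is positive for the *gated units*
$$x\mapsto g(v_1^\top x,\dots,v_4^\top x)\cos(w^\top x),$$
in which the output weight of a periodic neuron is a smooth function of four other linear forms. Our results are as follows.

- In Section 3, we show that a Lipschitz function of $s\ge3$ projections is within $O(\delta^{-2/(s-2)})$ of a network of norm $\delta$. The exponent for rectified linear units is $2/(s+1)$.
- In Section 4, we show that the enlarged dictionary still has Rademacher complexity $O(n^{-1/2})$. This gives our main result, Proposition 4, summarized in Table 1.
- In Section 5, we prove matching minimax lower bounds, and we show that no choice of activation function, even one of four variables, would give these rates for all $s$.

Like those of Bach (2017), our results are statistical. We do not provide a polynomial-time algorithm.

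| Model | Bach (2017), rectified linear units | This paper | Lower bound |
|---|---|---|---|
| Projection pursuit, $s=1$ | $k\,n^{-1/4}\log n$ | $k\,n^{-1/2}$ | $k\,n^{-1/2}$ |
| Subspaces, $s=2$ | $k\,n^{-1/5}\log n$ | $k\,n^{-1/2}\log n$ | $k\,n^{-1/2}$ |
| Subspaces, $3\le s\le d$ | $k\,n^{-1/(s+3)}\log n$ | $k\,n^{-1/s}$ | $k\,n^{-1/s}$ |
| Selection of $s\ge3$ variables | $(\frac{\log d}{n})^{1/(s+3)}\log n$ | $(\frac{\log d}{n})^{1/s}$ | $n^{-1/s}$ |

*Table 1: Excess risk for Lipschitz losses and Lipschitz $F_j$, up to factors depending only on $s$. Inputs lie in the Euclidean unit ball, or in $[-1,1]^d$ for the last row.*

## 2. Convex neural networks with gated units

We write $|\cdot|$ for the Euclidean norm. Input weights are measured by a norm $\|\cdot\|$, either $\ell_2$ or $\ell_1$, and inputs lie in the unit ball $\mathcal X$ of the dual norm $\|\cdot\|_*$. Set $\kappa=1$ for $\ell_2$ and $\kappa=\sqrt{2\log(2d)}$ for $\ell_1$. For independent standard Gaussians $\epsilon_i$ and any $x_i\in\mathcal X$,
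$$\mathbb E\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_*\le\kappa\sqrt n.\tag{2}$$

### 2.1 Variation norm

Let $H^4$ be the $L_2$-Sobolev space of order four on $\mathbb R^4$. It embeds in $C^1$, with $\|g\|_{C^1}=\|g\|_\infty+\|\nabla g\|_\infty$. Our dictionary has two kinds of units.

- *Ridge units* are the functions $h(w^\top x)$, where $\|w\|\le1$ and $h:[-1,1]\to[-1,1]$ is $1$-Lipschitz.
- *Gated units* are the functions $g(V^\top x)\cos(w^\top x)$ and $g(V^\top x)\sin(w^\top x)$, where $V=(v_1,\dots,v_4)$ and, for some scale $N\in\{1,2,4,\dots\}$,
$$\|w\|,\|v_1\|,\dots,\|v_4\|\le N,\qquad\|g\|_{H^4}\le1,\qquad\|g\|_{C^1}\le1/N.\tag{3}$$

The variation norm $\Omega$ is the gauge of the closed convex hull of these units in $C(\mathcal X)$. All units are bounded by $1$ and $2$-Lipschitz, so the balls of $\Omega$ are compact and $\|f\|_\infty\le\Omega(f)$. Because of the ridge units, $\Omega$ is at most twice the variation norm for rectified linear units.

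The motivation for (3) is a count of parameters. In high dimension, locating weights of norm $N$ to unit precision on the data takes about $N^2$ bits. An ordinary neuron pays this price for one output coefficient, whereas a gate $g$ stores about $N^2$ coefficients.

### 2.2 Supervised machine learning

We observe $n$ independent copies of $(x,y)$, with $x\in\mathcal X$. The loss $\ell(y,\cdot)$ is non-negative and $G$-Lipschitz, with $\mathbb E\ell(y,0)<\infty$. We write $J(f)=\mathbb E\ell(y,f(x))$ for the risk and $\hat J$ for its empirical version.

Let $\mathcal M(s,\beta,k)$ be the set of functions (1) for which the columns of each $W_j$ have norm at most $1$ and each $F_j$ is in the unit Hölder ball of order $\beta>0$ on $\mathbb R^s$. For $\beta=1$, this means that $F_j$ is bounded by $1$ and $1$-Lipschitz. Put
$$\bar s=\max\{s,2\},\qquad r=\min\{\beta/\bar s,\,1/2\}.$$
The letters $C,c$ denote positive constants that depend at most on $s$ and $\beta$.

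### 2.3 Incremental optimization problem

The conditional gradient algorithms reviewed by Bach (2017, Section 2.5) apply to $\Omega$. To add a unit, one maximizes its correlation with a vector of residuals. For a fixed scale and fixed input weights, this is a convex problem in $g$ or $h$. The non-convex part is a search over at most five weight vectors, regardless of $s$.

## 3. Approximation properties

### 3.1 Functions of projections

Fix a real, even, smooth function $\chi$ on $\mathbb R^s$ that equals $1$ on $\{|u|\le1\}$ and vanishes outside $\{|u|\le2\}$. By adjusting it on the annulus, we may assume that $\int\chi=1$ and that its moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Let $\chi_N=N^s\chi(N\cdot)$. The following dual estimate is proved in Appendices A and B.

**Proposition 1 (Dual estimate).** *Let $\mu$ be a finite signed measure on the Euclidean unit ball of $\mathbb R^s$. Suppose that $|\int\varphi\,d\mu|\le1$ for every gated unit $\varphi$ on $\mathbb R^s$, with weights measured in the Euclidean norm. Then $\|\chi_N*\mu\|_{L_1}\le CN^{\bar s/2}$ for all $N\ge1$.*

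**Proposition 2 (Approximation of functions of projections).** *For $f\in\mathcal M(s,\beta,k)$ and $N=2^j$, $j\ge 0$, there is a function $f_N$ such that*
$$\|f-f_N\|_\infty\le CkN^{-\beta},\qquad\Omega(f_N)\le Ck\sum_{i=0}^j2^{i(\bar s/2-\beta)}.$$

**Proof.** It suffices to treat $f=F(W^\top x)$. We divide $W$ by $\sqrt s$ and rescale $F$, which changes its Hölder norm by a constant. Then $|W^\top x|\le1$ on $\mathcal X$, and $\|Wv\|\le|v|$ for all $v$. Composition with $W^\top$ therefore maps gated units on $\mathbb R^s$ to gated units on $\mathcal X$.

Let $F_N=\chi_N*F$. Taylor's formula gives $\|F-F_N\|_\infty\le CN^{-\beta}$. Since convolutions commute,
$$F_{2N}-F_N=\chi_{2N}*(F-F_N)-\chi_N*(F-F_{2N}).$$
For $\mu$ as in Proposition 1, this gives $|\int(F_{2N}-F_N)\,d\mu|\le CN^{\bar s/2-\beta}$. We also have $|\int F_1\,d\mu|\le C$. We sum over dyadic scales, apply the bipolar theorem in the space of continuous functions on the ball, and take $f_N=F_N(W^\top\cdot)$. ∎

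Two comments are in order.

- *Lipschitz functions.* For $\beta=1$ and $s\ge3$, an error of order $1/N$ costs a norm of order $N^{s/2-1}$.
- *Role of the gates.* With only the units $\cos(w^\top u)/(1+|w|)$ and $\sin(w^\top u)/(1+|w|)$, Plancherel's identity and the Cauchy–Schwarz inequality give $\|\chi_N*\mu\|_{L_1}\le CN^{s/2+1}$. The norm above then becomes $N^{s/2}$. The gates save a factor $N$ in every dimension $s\ge3$.

### 3.2 Related work

For rectified linear units, the corresponding norm is $N^{(s+1)/2}$. This was obtained by Bach (2017) up to a logarithm, and by Yang and Zhou (2023a) without it. The Fourier argument in the last comment goes back to Barron (1993). It parallels the quantitative Cramér–Wold inequality of Bobkov and Götze (2024), whose exponent was shown to be optimal by Niles-Weed and Shkrob (2026).

Units depending on several projections have been studied by Parhi and Unser (2025), who prove representer theorems, and by Geuchen et al. (2024), who count the units needed for approximation. Here we must control a Lipschitz norm and a Hilbert norm of the units simultaneously. Lipschitz control alone would not suffice, since Lipschitz functions of five variables already have Rademacher complexity $n^{-1/5}$.

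## 4. Generalization bounds

### 4.1 Estimation errors and Rademacher complexity

Let $\Delta(f)=(J-\hat J)(f)-(J-\hat J)(0)$.

**Proposition 3 (Uniform deviations).** *There is a universal constant $C_0$ such that, for every $\delta>0$,*
$$\mathbb E\sup_{\Omega(f)\le\delta}|\Delta(f)|\le C_0G\delta\,\frac{\kappa}{\sqrt n}.$$
*With probability at least $1-\eta$, the supremum is at most $C_0G\delta(\kappa+\sqrt{\log(1/\eta)})/\sqrt n$.*

The proof is a chaining argument in the spirit of Maurer (2016). The case of ridge units is essentially due to Boedihardjo (2024).

**Proof.** The second claim follows from the first by McDiarmid's inequality. By symmetrization and contraction, the first reduces to
$$\mathbb E\sup_\varphi\Big|\sum_i\epsilon_i\varphi(x_i)\Big|\le C\kappa\sqrt n,$$
where the $x_i$ are fixed, the $\epsilon_i$ are standard Gaussians and $\varphi$ ranges over units.

Let $\Theta\subset(\mathbb R^5)^n$ consist of the vectors $(U^\top x_i)_{i\le n}$, where $U$ has five columns of norm at most $1$. By (2), its Gaussian width is at most $5\kappa\sqrt n$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives maps $\pi_j:\Theta\to\Theta$, each taking at most $2^{2^j}$ values, such that
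$$\sup_{\theta\in\Theta}\sum_{j\ge0}2^{j/2}|\theta-\pi_j\theta|\le C\kappa\sqrt n.\tag{4}$$

*Gated units.* We treat the cosine, the sine being identical. A unit of scale $N$ takes the values $\phi_g(N\theta_i)$, where $\theta\in\Theta$ and $\phi_g(v,t)=g(v)\cos t$. With suprema over all $g$ satisfying (3), define
$$D_N(\theta)=\sup_g\Big|\sum_i\epsilon_i\phi_g(N\theta_i)\Big|,\qquad D_N(\theta,\theta')=\sup_g\Big|\sum_i\epsilon_i\big[\phi_g(N\theta_i)-\phi_g(N\theta_i')\big]\Big|.$$
Since $H^4$ embeds in $C^1$, we have $\phi_g(z)=\langle g,\Phi(z)\rangle_{H^4}$ for a bounded Lipschitz map $\Phi$. The Hilbert constraint in (3) thus gives
$$\mathbb ED_N(\theta)\le C\sqrt n,\qquad\mathbb ED_N(\theta,\theta')\le CN|\theta-\theta'|.$$
By the $C^1$ constraint, these two variables are Lipschitz functions of $\epsilon$, with constants $\sqrt n/N$ and $|\theta-\theta'|$. By Gaussian concentration, for $t\ge2$, each of the bounds
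$$D_N(\theta)\le Ct\sqrt n\quad(2^j=N^2),\qquad D_N(\theta,\theta')\le Ct2^{j/2}|\theta-\theta'|\quad(2^j\ge N^2)$$
fails with probability at most $e^{-t^22^j}$.

We require these bounds for all $j$, all admissible $N$, and all $\theta\in\pi_j\Theta$, $\theta'\in\pi_{j+1}\Theta$. There are at most $2(j+1)2^{3\cdot2^j}$ conditions at level $j$, so they all hold with probability at least $1-Ce^{-t^2}$. On this event, we telescope along $\pi_j\theta$, starting at $2^j=N^2$. By (4), $D_N(\theta)\le Ct\kappa\sqrt n$ for all $N$ and $\theta$. Integrating the tail gives the claim.

*Ridge units.* The admissible profiles $h$ have a $C2^{-j}$-net of size $2^{2^j}$ in the uniform norm. Hence $(h(w^\top x_i))_i$ lies within $|\theta-\pi_j\theta|+C2^{-j}\sqrt n$ of a fixed set of size $2^{2^{j+1}}$, where $\theta$ corresponds to $U=(w,0,0,0,0)$. The generic chaining upper bound and (4) conclude the proof. ∎

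### 4.2 Adaptivity to dimension and smoothness

**Proposition 4 (Generalization bounds).** *Let $f_*\in\mathcal M(s,\beta,k)$. For $\varepsilon\le1$, set*
$$\mathcal R(\varepsilon)=CGk\,\varepsilon^{2r}.$$
*If $J(f)-J(f_*)\le L\|f-f_*\|_\infty^2$ for all $f$, one may instead set*
$$\mathcal R(\varepsilon)=C(Gk+Lk^2)\,\varepsilon^{4r/(1+2r)}.$$
*In the critical case $s=2\beta\ge2$, multiply $\mathcal R(\varepsilon)$ by $\log(e/\varepsilon)$.*

*(a) Let $\varepsilon=\kappa/\sqrt n\le1$. For a radius $\delta$ depending only on $\varepsilon,s,\beta,k$ and on the choice of $\mathcal R$, any minimizer $\hat f$ of $\hat J$ over $\{\Omega\le\delta\}$ satisfies*
$$\mathbb EJ(\hat f)-J(f_*)\le\mathcal R(\varepsilon).$$

*(b) Suppose that the loss is convex and that $f_*$ minimizes $J$ over all measurable functions. Let $\varepsilon=(\kappa+\sqrt{\log(1/\eta)})/\sqrt n\le1$ and $\lambda=8C_0G\varepsilon$. With probability at least $1-\eta$, any minimizer $\hat f$ of $\hat J+\lambda\Omega$ satisfies*
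$$J(\hat f)-J(f_*)\le\mathcal R(\varepsilon).$$

**Proof.** Write $\mathcal E(f)=J(f)-J(f_*)$, so that $\mathcal E(f)\le G\|f-f_*\|_\infty$. We first find $f_0$ and $\delta\ge\Omega(f_0)$ such that
$$\mathcal E(f_0)+G\varepsilon\delta\le\mathcal R(\varepsilon).\tag{5}$$
If $s=\beta=1$, take $f_0=f_*$ and $\delta=k$. Otherwise take $f_0=f_N$ from Proposition 2, with $\delta$ the bound on its norm. If $\beta<\bar s/2$, choose $N\asymp\varepsilon^{-2/\bar s}$ for the first form of $\mathcal R$ and $N\asymp\varepsilon^{-2/(\bar s+2\beta)}$ for the second. If $\beta\ge\bar s/2$, choose $N\asymp\varepsilon^{-1/\beta}$. Each choice gives (5).

For (a), we have $\mathcal E(\hat f)\le\mathcal E(f_0)+2\sup_{\Omega(f)\le\delta}|\Delta(f)|$, and Proposition 3 applies.

For (b), we use a standard convexity argument (see van de Geer, 2008). Let $D=\delta+\mathcal E(f_0)/\lambda$. With probability at least $1-\eta$, we have $|\Delta|\le\lambda D/2$ on $\{\Omega\le4D\}$. Every $f$ on the segment $[f_0,\hat f]$ has penalized empirical risk at most that of $f_0$. If also $\Omega(f)\le4D$, then
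$$\mathcal E(f)+\lambda\Omega(f)\le\mathcal E(f_0)+\lambda\Omega(f_0)+\lambda D\le2\lambda D.$$
Since $\mathcal E\ge0$, this forces $\Omega(f)\le2D$. By continuity of $\Omega$ on the segment, the whole segment lies in $\{\Omega\le2D\}$. Hence $\mathcal E(\hat f)\le2\lambda D$, and (5) concludes the proof. ∎

We comment on several aspects of this result.

- *Lipschitz targets.* Part (a) with $\beta=1$ is the setting of Bach (2017, Section 5), and gives Table 1.
- *Tuning.* The estimator in (b) depends on none of $s,\beta,k,L$.
- *Regression.* Suppose that $|y|\le M$ and $f_*(x)=\mathbb E[y\mid x]$. Take the Huber loss, equal to $(y-v)^2$ for $|y-v|\le2M$ and affine beyond. If $\bar v$ denotes $v$ clipped to $[-M,M]$, then $(y-\bar v)^2\le\ell(y,v)\le(y-v)^2$. Therefore
$$\mathbb E(\bar f(x)-f_*(x))^2\le J(f)-J(f_*)\le\|f-f_*\|_\infty^2,$$
and Proposition 4 applies with $G=4M$ and $L=1$. For Euclidean weights, $s\ge2$ and $\beta<s/2$, the clipped estimator has squared error $O(n^{-2\beta/(2\beta+s)})$. This is the rate of Stone (1982) for a *known* subspace.
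- *Earlier bounds for shallow networks.* With threshold units, Bach (2017) obtains $(d/n)^{1/(s+1)}\log n$. Yang and Zhou (2023b) obtain minimax regression rates up to logarithms for norm-constrained networks, with exponents depending on the ambient dimension. Follain and Bach (2024) learn the scalar activation functions.
- *Other estimators.* Non-convex methods for model (1) include deep networks, which are rate-optimal up to logarithms for fixed $d$ (Bauer and Kohler, 2019; Schmidt-Hieber, 2020), and hyper-kernel ridge regression (Huang et al., 2025). One can also search directly over functions of $s$ projections; see Niles-Weed and Rigollet (2022) for the related empirical process. What Proposition 4 adds is that one convex penalty, whose units do not grow with $s$, attains the exact rates uniformly in $d$.

## 5. Lower bounds

In this section the norm is Euclidean. The first bound follows from classical arguments. It shows that Proposition 4 is optimal, except possibly for the logarithm in the critical case.

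**Proposition 5 (Minimax rates).** *Suppose that $d\ge s\ge\max\{2,2\beta\}$, or that $d\ge\max\{s,2n\}$. For the absolute loss, the minimax expected excess risk over distributions with a risk minimizer in $\mathcal M(s,\beta,k)$ is at least $ckn^{-r}$. For regression with $|y|\le1$ and $k=1$, the minimax squared error is at least $cn^{-2r/(1+2r)}$.*

**Proof.** For each $M\le2n$, there are $M$ points on which $\mathcal M(s,\beta,1)$ realizes every sign pattern with amplitude $h=cM^{-r}$. If $s\ge\max\{2,2\beta\}$, use disjoint bumps of width $cM^{-1/s}$ in the first $s$ coordinates. This construction also applies to $\ell_1$ weights. Otherwise, use $M$ coordinate vectors as points and the functions $F(w^\top x)$ with $w_i=\pm M^{-1/2}$, where $F(t)=c\operatorname{sign}(t)|t|^{\min\{\beta,1\}}$ on $[-1,1]$.

Let $x$ be uniform on these points. For the absolute loss, take $M=2n$ and noiseless labels $\pm kh$ with random signs. At least half of the points are unobserved, and the expected error at each of them is at least $kh$.

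For regression, take $y\in\{-1,1\}$ with conditional means $\pm h$, and $M=\lceil n^{1/(1+2r)}\rceil$. Changing one sign changes the law of the sample by at most $Cnh^2/M\le C$ in Kullback–Leibler divergence. Assouad's lemma gives the lower bound $ch^2$. ∎

We now show that the units had to be changed. Let $\mathcal G$ be any non-empty set of locally bounded measurable functions on $\mathbb R^m$. Let $\mathcal C$ be the uniformly closed convex hull of
$$\{x\mapsto\pm g(U^\top x):\ g\in\mathcal G,\ U\in\mathbb R^{d\times m},\ U^\top U=I\}.$$
The set $\mathcal G$ may depend on $n,d,s$. It absorbs the activation functions, the biases, the scaling of the weights and the radius $\delta$.

**Proposition 6 (Units with few projections).** *Let $1\le m<s$, $n\ge C$ and $d\ge n+2s$. Let $\hat f$ minimize the empirical absolute loss over $\mathcal C$, up to an error $1/n$. There is a distribution with a risk minimizer $f_*\in\mathcal M(s,1,1)$ such that*
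$$\mathbb EJ(\hat f)-J(f_*)\ge\frac{c\,n^{-1/s_m}}{\log^3n},\qquad s_m=s+2-\frac{s(m-1)}{2s-m-1}.$$

The proof is in Appendix C. There are two consequences.

- *Scalar activations.* Since $s_1=s+2$, no fixed or learned scalar activation gives an exponent better than $1/(s+2)$ for $s\ge2$. Sinusoidal units attain this exponent, by Proposition 3 and the second comment after Proposition 2.
- *Five is the threshold.* We have $s_m>s$ exactly when $s(5-m)>2m+2$. Thus every $m\le4$ loses a power of $n$ for all $s\ge11$, whereas $m=5$ is optimal for all $s\ge3$.

## 6. Conclusion

Convex single-hidden-layer networks can adapt to linear structure at the minimax rate, with no assumption on the inputs beyond boundedness. Five projections per unit suffice, and no smaller number does for rotation-invariant dictionaries. We leave open the logarithm at $s=2\beta$, the best dependence of the constants on $s$, and the design of practical methods for adding a gated unit.

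## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017. arXiv:1412.8690.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.
- B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, 47, 2019.
- S. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.
- M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.
- B. Follain and F. Bach. Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280, 2024.
- P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
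- S. Huang, H. Labarrière, E. De Vito, T. Poggio and L. Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532, 2025.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 56, 2010.
- A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.*, 650, 2016.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2022.
- J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
- R. Parhi and M. Unser. Function-space optimality of neural architectures with multivariate nonlinearities. *SIAM J. Math. Data Sci.*, 7, 2025.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 2020.
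- R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- S. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 36, 2008.
- Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023a.
- Y. Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. arXiv:2306.08321, 2023b.

## Appendix A. Proof of Proposition 1

We expand a test function in Fourier modes orthogonal to a random four-dimensional subspace and truncate the coefficients, as is done for Kashin representations (Lyubarskii and Vershynin, 2010). The truncated coefficients serve as gates. A fourth-moment estimate controls the remainder.

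Functions may now be complex-valued. We write $\|\cdot\|_e$ for the $L_e$-norm, $|E|$ for the volume of a set, and $\langle\xi\rangle=1+|\xi|$. For $N>0$ and $\zeta\in\mathbb R^s$, put
$$\nu(x)=\nu_{N,\zeta}(x)=\int\chi(x-Nu)e^{-i\zeta^\top u}\,d\mu(u),\qquad K=1+N+|\zeta|.$$
This function is smooth and supported in the ball of radius $N+2\le2K$. Since $\|\chi_N*\mu\|_1=\|\nu_{N,0}\|_1$, our goal is to show that $\|\nu_{N,0}\|_1\le CN^{\bar s/2}$ for $N\ge1$.

### A.1 Testing against gated units

Suppose that $w$ and the columns of $V$ have norm at most $A\ge1$. Splitting into real and imaginary parts and rounding $A$ up to a power of two, the hypothesis on $\mu$ gives
$$\Big|\int g(V^\top u)e^{-iw^\top u}\,d\mu(u)\Big|\le C\big(\|g\|_{H^4}+A\|g\|_{C^1}\big).\tag{6}$$
The same holds for gates with fewer than four variables: multiply by a fixed bump in the missing variables, and complete $V$ with zero columns. In particular, $|\hat\mu(w)|\le C\langle w\rangle$. Since $\hat\nu(\xi)=\hat\chi(\xi)\hat\mu(\zeta+N\xi)$, we obtain
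$$\|\nu\|_\infty\le CK.\tag{7}$$

Let $H\subset\mathbb R^s$ be a subspace of dimension $\min\{s,4\}$, with orthogonal projection $P$. Define the partial Fourier transform
$$Tf(y,\xi)=\int_{H^\perp}f(y+z)e^{-i\xi^\top z}\,dz,\qquad y\in H,\ \xi\in H^\perp,$$
with $Tf=f$ if $s\le4$. For $b\in L_2(H)\cap L_\infty(H)$, we have
$$\int_HT\nu(y,\xi)b(y)\,dy=\int g(NPu)e^{-i(\zeta+N\xi)^\top u}\,d\mu(u),\qquad g(y)=\int_HT\chi(y',\xi)b(y+y')\,dy'.$$
Each derivative of $T\chi(\cdot,\xi)$ has an $L_1$-norm that decays faster than any power of $\langle\xi\rangle$, uniformly in $H$. Young's inequality and (6), with $A=K\langle\xi\rangle$, therefore give
$$\Big|\int_HT\nu(y,\xi)b(y)\,dy\Big|\le C\langle\xi\rangle^{-s}\big(\|b\|_2+K\|b\|_\infty\big).$$

Let $E$ be a measurable subset of the support of $\nu$. Choose $|f|\le1_E$ with $\int\nu\bar f=\int_E|\nu|$. We use Plancherel's identity on $H^\perp$, and apply the last bound to $b=\overline{Tf(\cdot,\xi)}\,1_{|Tf(\cdot,\xi)|\le\tau}$. After integration in $\xi$ and the Cauchy–Schwarz inequality, we get, for every $\tau>0$,
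$$\int_E|\nu|\le C\big(|E|^{1/2}+K\tau\big)+C\iint_{|Tf|>\tau}|T\nu|\,|Tf|\,dy\,d\xi.\tag{8}$$

Suppose that $s\le5$, $\zeta=0$ and $N\ge1$. Then $|Tf|\le CN^{(s-4)_+}$. With this value of $\tau$, the last integral vanishes, and
$$\|\nu\|_1\le C\big(N^{s/2}+N^{1+(s-4)_+}\big)\le CN^{\bar s/2}.$$
From now on we assume that $s\ge6$.

### A.2 A self-improving bound

Set $\sigma=3/2$ and $1/q=1/2+\sigma/(2s)$, and let $q'$ be the conjugate exponent. With $\gamma(x)=e^{-|x|^2/2}$, define the windowed Fourier transform
$$S_\rho f(x,\xi)=\rho^{-s}\int f(v)\,\gamma\Big(\frac{v-x}\rho\Big)e^{-i\xi^\top v}\,dv.$$

**Lemma 7 (Mixed fourth moment).** *Let $\nu$ be smooth and compactly supported. Suppose that, for $e\in\{q,2\}$, all $\rho\ge1$ and all $\xi$,*
$$\|\nu\|_e\le B,\qquad\|S_\rho\nu(\cdot,\xi)\|_e\le B\rho^{s/e-s}\langle\xi\rangle^{-s}.\tag{9}$$
*Let $|f|\le1_E$ with $E$ bounded, and let $H$ be a uniformly random four-dimensional subspace. Then*
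$$\mathcal I:=\mathbb E_H\iint|T\nu|^2|Tf|^2\,dy\,d\xi\le CB^2|E|^{1-4/s}.$$

The lemma is proved in Appendix B. To apply it, define
$$Y=\sup_{N>0,\ \zeta\in\mathbb R^s}\frac{\|\nu_{N,\zeta}\|_q+\|\nu_{N,\zeta}\|_2}{1+N+|\zeta|}.$$
This is finite because $\mu$ is a finite measure. We show that $Y\le C$.

*Change of window.* Let $\psi$ be smooth and supported in the unit ball. Then $\psi=\chi\psi$, and Fourier inversion gives
$$\int\psi(x-Nu)e^{-i\zeta^\top u}\,d\mu(u)=(2\pi)^{-s}\int\hat\psi(\xi)e^{i\xi^\top x}\,\nu_{N,\zeta+N\xi}(x)\,d\xi.$$
For $e\in\{q,2\}$, the $L_e$-norm of this function is at most $KY\int|\hat\psi(\xi)|\langle\xi\rangle\,d\xi$. By a partition of unity and translation invariance of the norm, it is at most $CKY\|\psi\|_{\mathcal S}$ for any Schwartz function $\psi$, where $\|\cdot\|_{\mathcal S}$ is a fixed Schwartz norm.

Now observe that
$$S_\rho\nu(\rho x,\xi)=\rho^{-s}\int\psi\Big(x-\frac N\rho u\Big)e^{-i(\zeta+N\xi)^\top u}\,d\mu(u),\qquad\psi(t)=\int\chi(v)e^{-i\xi^\top v}\gamma(t-v/\rho)\,dv.$$
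Integration by parts in $v$ gives $\|\psi\|_{\mathcal S}\le C\langle\xi\rangle^{-s-1}$, uniformly in $\rho\ge1$. Moreover, $1+N/\rho+|\zeta+N\xi|\le K\langle\xi\rangle$. Hence (9) holds with $B=CKY$.

*End of the proof.* The last integral in (8) is at most
$$\tau^{-1}\iint|T\nu|\,|Tf|^2\le C\tau^{-1}\|T\nu\,Tf\|_2\,|E|^{1/2}.$$
By Lemma 7, its average over $H$ is at most $C\tau^{-1}KY|E|^{1-2/s}$. We choose $\tau=(1+\sqrt Y)|E|^{1/2-1/s}$ and use $|E|^{1/s}\le CK$, which gives
$$\int_E|\nu|\le CK(1+\sqrt Y)\,|E|^{1/2-1/s}.\tag{10}$$
By (7) and (10), the decreasing rearrangement of $|\nu|$ at $t$ is at most $CK(1+\sqrt Y)\min\{1,t^{-1/2-1/s}\}$. The last factor is in both $L_2$ and $L_q$, since $1/q<1/2+1/s$.

Taking the supremum over $N$ and $\zeta$ gives $Y\le C(1+\sqrt Y)$, and so $Y\le C$. Finally, (10) with $\zeta=0$, $N\ge1$ and $E$ the whole support gives $\|\nu_{N,0}\|_1\le CN\cdot N^{s/2-1}$. ∎

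## Appendix B. Proof of Lemma 7

Write $p=s-4\ge2$ and $|E|=R^s$. For $x,z,z'\in\mathbb R^s$, let
$$x_1=x+z,\qquad x_2=x-z,\qquad x_3=x+z',\qquad x_4=x-z'.$$

### B.1 Reduction to Gaussian averages

By Plancherel's identity on $H^\perp$ and a linear change of variables,
$$\iint|T\nu\,Tf|^2\,dy\,d\xi=C\int_{\mathbb R^s}\Big|\int_{H^\perp}\nu(x+z)f(x-z)\,dz\Big|^2dx.$$
The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2) states that the average over $H$ of Lebesgue measure on $H^\perp\times H^\perp$ is $C(\det\Gamma)^{-2}\,dz\,dz'$, where $\Gamma$ is the Gram matrix of $(z,z')$. This density is locally integrable since $s\ge6$. Thus
$$\mathcal I=C\iiint\nu(x_1)f(x_2)\overline{\nu(x_3)f(x_4)}\,(\det\Gamma)^{-2}\,dx\,dz\,dz'.$$

We insert the Wishart integral over positive definite $2\times2$ matrices,
$$(\det\Gamma)^{-2}=C\int_{A\succ0}e^{-\operatorname{tr}(A\Gamma)/2}(\det A)^{1/2}\,dA.$$
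Parameterize $A$ by its eigenvalues $a^{-2}\le\rho^{-2}$ and an angle $\theta\in[0,\pi)$. Then
$$(\det A)^{1/2}dA=C(a\rho)^{-3}(\rho^{-2}-a^{-2})\,\frac{da}a\frac{d\rho}\rho\,d\theta.$$
Normalizing the Gaussian contributes a factor $C(a\rho)^s$. We obtain
$$\mathcal I\le C\iint_{0<\rho\le a}a^{p+1}\rho^{p-1}\int_0^\pi|Q(\nu,f)|\,d\theta\ \frac{da}a\frac{d\rho}\rho,\tag{11}$$
where
$$Q(b,h)=\mathbb E\int b(x_1)h(x_2)\overline{b(x_3)h(x_4)}\,dx.$$
Here $z=v\cos\theta-u\sin\theta$ and $z'=v\sin\theta+u\cos\theta$, with independent $v\sim\mathcal N(0,a^2I)$ and $u\sim\mathcal N(0,\rho^2I)$.

Let $Q'$ be the same form with variances $a^2-\rho^2/2$ and $\rho^2/2$. We claim that
$$Q(\nu,f)=C\rho^s\int Q'\big(S_\rho\nu(\cdot,\xi),S_\rho f(\cdot,\xi)\big)\,d\xi.\tag{12}$$
To see this, expand the four transforms, with integration variables $x_i+t_i$. Since $x_1+x_2=x_3+x_4$, Plancherel's identity in $\xi$ imposes $t_1+t_2=t_3+t_4$. Write $t_{1,2}=t\pm w$ and $t_{3,4}=t\pm w'$. The product of the four windows is
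$$\exp\big(-(2|t|^2+|w|^2+|w'|^2)/\rho^2\big).$$
The shift $t$ is absorbed by the integral over $x$. The shifts $w,w'$ add independent $\mathcal N(0,\rho^2I/2)$ vectors to $z,z'$, which restores the variances $a^2,\rho^2$. The powers of $\rho$ cancel, as $\rho^s\rho^{-4s}\rho^{3s}=1$. This proves (12).

### B.2 Averaging over the angle

Let $b,h\ge0$ and $\omega=|\cos\theta-\sin\theta|$. For both $Q$ and $Q'$, the density of $v$ is at most $Ca^{-s}$. Each form is bounded by each of the three quantities
$$\text{(i) }\ \|b\|_2^2\|h\|_\infty^2,\qquad\text{(ii) }\ C(a\omega)^{-s}\|b\|_1^2\|h\|_\infty^2,\qquad\text{(iii) }\ Ca^{-s}\|b\|_2^2\|h\|_2^2.$$

Bound (i) is the Cauchy–Schwarz inequality in $x$. For (ii), fix $u$ and change variables from $(x,v)$ to $(x_1,x_3)$, with Jacobian $\omega^s$.

For (iii), fix $u$ and apply Cauchy–Schwarz in $(x,v)$. If $|\sin2\theta|\ge1/2$, use the pairs $(x_1,x_2)$ and $(x_3,x_4)$, whose Jacobians are $|2\cos\theta|^s$ and $|2\sin\theta|^s$. Otherwise use $(x_1,x_4)$ and $(x_3,x_2)$, whose Jacobians are both $|\cos\theta+\sin\theta|^s$. In each case the Jacobians are bounded below.

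As the forms are positive, Hölder's inequality allows interpolation between these bounds. We use the ordered pairs (i, ii), (iii, i) and (iii, ii), with weight $\sigma/s$ on the second member. Together with (i), this gives the bound
$$C\min\big\{\|b\|_2^2,\ (a\omega)^{-\sigma}\|b\|_q^2\big\}\cdot\min\big\{\|h\|_\infty^2,\ a^{\sigma-s}\|h\|_{q'}^2\big\}.$$
For $t>0$, put $[b]_t=\|b\|_2^2+t^{-\sigma}\|b\|_q^2$. Since $\sigma>1$, we have $\int_0^\pi\min\{1,(t/(a\omega))^\sigma\}\,d\theta\le Ct/a$. Hence, for $Q$ and likewise for $Q'$,
$$\int_0^\pi Q(b,h)\,d\theta\le C\,\frac ta\,[b]_t\,\min\big\{\|h\|_\infty^2,\ a^{\sigma-s}\|h\|_{q'}^2\big\}.\tag{13}$$

### B.3 Summing over scales

*The range $\rho\le1$.* Apply (13) with $t=1$, $b=|\nu|$ and $h=|f|$, noting that $\|f\|_{q'}^2\le R^{s-\sigma}$. Since $1<p<s-\sigma$, this range contributes to (11) at most
$$CB^2\int_0^1\rho^{p-1}\frac{d\rho}\rho\int_0^\infty a^p\min\{1,(R/a)^{s-\sigma}\}\frac{da}a\le CB^2R^p.$$

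*The range $\rho\ge1$.* We estimate (12) in two ways. The bound $|f|\le1_E$ and Plancherel's identity give
$$|S_\rho f|\le C,\qquad\sup_x\ \rho^s\!\int|S_\rho f(x,\xi)|^2d\xi\le C,\qquad\rho^s\!\iint|S_\rho f|^2dx\,d\xi\le CR^s.\tag{14}$$

For the first estimate, (9) gives $[S_\rho\nu(\cdot,\xi)]_\rho\le2B^2\rho^{-s}\langle\xi\rangle^{-2s}$. By Hölder's inequality and (14),
$$\rho^s\!\int\langle\xi\rangle^{-2s}\|S_\rho f(\cdot,\xi)\|_{q'}^2\,d\xi\le C\rho^\sigma\Big(\rho^s\!\iint|S_\rho f|^{q'}\Big)^{2/q'}\le C\rho^\sigma R^{s-\sigma}.$$
Applying (13) with $t=\rho$ for each $\xi$, we get
$$\int_0^\pi|Q(\nu,f)|\,d\theta\le CB^2\,\frac\rho a\Big(\frac R{a\rho}\Big)^{s-\sigma}.\tag{15}$$

For the second estimate, let $b(x)=\big(\rho^s\int|S_\rho\nu(x,\xi)|^{q'}d\xi\big)^{1/q'}$. The Hausdorff–Young inequality gives
$$b(x)\le C\rho^{-s/q}\big\|\nu\,\gamma((\cdot-x)/\rho)\big\|_q.$$
Thus $\|b\|_q\le CB$ and $\|b\|_\infty\le CB\rho^{-s/q}$. It follows that $\|b\|_2^2\le\|b\|_q^q\|b\|_\infty^{2-q}\le CB^2\rho^{-\sigma}$, and so $[b]_\rho\le CB^2\rho^{-\sigma}$.

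By (14), $S_\rho f(x,\cdot)$ is bounded in $L_e(\rho^sd\xi)$ for $e=2s/\sigma\ge2$, uniformly in $x$. Hölder's inequality in $\xi$, with exponents $(q',e,q',e)$, turns (12) into $|Q(\nu,f)|\le CQ'(b,1)$. This also shows that the integrals in (12) converge absolutely. By (13),
$$\int_0^\pi|Q(\nu,f)|\,d\theta\le CB^2\,\frac\rho a\,\rho^{-\sigma}.\tag{16}$$

We insert the minimum of (15) and (16) in (11), and substitute $t=a\rho/R$. The range $\rho\ge1$ contributes at most
$$CB^2R^p\int_1^\infty\!\!\int_0^\infty t^p\min\{\rho^{-\sigma},t^{\sigma-s}\}\frac{dt}t\frac{d\rho}\rho\le CB^2R^p\int_1^\infty\rho^{-\sigma(4-\sigma)/(s-\sigma)}\frac{d\rho}\rho\le CB^2R^p.$$
Since $R^p=|E|^{1-4/s}$, the lemma follows. ∎

## Appendix C. Proof of Proposition 6

Put $\vartheta=s(s-m)/(2s-m-1)$, so that $s_m=2+2\vartheta$. Let $N=n^{1/s_m}$, so that $N^{1+\vartheta}=\sqrt n$.

### C.1 A function with small projections

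For $m=1$, the exponent in the next lemma is the one found by Niles-Weed and Shkrob (2026).

**Lemma 8.** *There is a smooth real function $\nu$, supported in the ball of radius $1/2$ of $\mathbb R^s$, such that*
$$\|\nu\|_2^2\ge c,\qquad|\nu|\le C\log N,\qquad|\nabla\nu|\le CN\log N,$$
*and $|\int\nu h|\le CN^{-1-\vartheta}\log N$ for every $1$-Lipschitz function $h$ that depends only on an $m$-dimensional projection.*

**Proof.** Let $\rho=N^{s/(2s-m-1)}\le N$, $M=\lceil\rho^{s-m}\rceil$ and $v=\rho^{s-1}N^{-s}$. Then $v=N^{-\vartheta}$ and $Mv\asymp1$. Fix a smooth $\phi$, supported in $[-1/8,1/8]$ and equal to $1$ near $0$.

For $j\le M$, draw independent uniform unit vectors $\omega_j$ and uniform points $c_j$ in the ball of radius $1/4$. With $P_j$ the projection onto $\omega_j^\perp$, set
$$\Psi_j(x)=\phi\big(N\omega_j^\top(x-c_j)\big)\,\phi\big(N|P_j(x-c_j)|/\rho\big),\qquad\psi_j=(N^{-1}\partial_{\omega_j})^{s+1}\Psi_j.$$
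Both functions are supported in a cylinder of volume at most $Cv$. Moreover, $|\psi_j|\le C$, $|\nabla\psi_j|\le CN$ and $\|\psi_j\|_2^2=cv$. With positive probability, the following two properties hold.

- *Every point lies in at most $C\log N$ cylinders.* A given ball of radius $1/N$ meets each cylinder with probability at most $Cv$. Apply Chernoff's bound and a union bound over $CN^s$ such balls.
- *For every $m$-dimensional subspace $H$, $\sum_j(1+\rho\operatorname{dist}(\omega_j,H))^{-s}\le C\log N$.* Since $\mathbb P(\operatorname{dist}(\omega_j,H)\le t)\le Ct^{s-m}$, the sum has mean at most $CM\rho^{m-s}\le C$. Apply Chernoff's bound on a $1/\rho$-net of subspaces, of size at most $N^C$. Passing to the net changes each term by a factor of at most $2^s$.

Fix such a configuration. By averaging over signs, some sum $\nu=\sum_j\pm\psi_j$ has $\|\nu\|_2^2\ge cMv$. The pointwise bounds follow from the first property.

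Now let $h$ be $1$-Lipschitz and constant along $H^\perp$, and put $t=\operatorname{dist}(\omega_j,H)$. One integration by parts gives $|\int\psi_jh|\le Cv/N$. If $t>0$, then $H^\perp$ contains a unit vector $t\omega_j+w$ with $w\perp\omega_j$. Hence $\partial_{\omega_j}h=-t^{-1}\partial_wh$ in the sense of distributions, and
$$\Big|\int\psi_jh\Big|=N^{-s-1}t^{-s}\Big|\int\partial_w^s\Psi_j\ \partial_{\omega_j}h\Big|\le C\frac vN(\rho t)^{-s}.$$
Summing over $j$ and using the second property proves the lemma. ∎

### C.2 Overfitting or underfitting

Let $\Lambda=c_0/(N\log^2N)$, where $c_0$ is a small constant. We distinguish two cases.

*Case 1: some $g\in\mathcal G$ has $|g(u)-g(u')|\ge\Lambda$, with $|u|,|u'|\le1/2$ and $|u-u'|\le n^{-1/2}$.*

Put $\bar u=(u+u')/2$ and $w=(u-u')/2$. Consider the $n$ points
$$z_i=(\sqrt2\,\bar u,\ e_i/\sqrt2,\ 0)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^{d-m-n},$$
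which lie in $\mathcal X$. For $\epsilon\in\{-1,1\}^n$, the matrix $A=(I/\sqrt2,\ \sqrt2\,w\epsilon^\top)$ satisfies $AA^\top\preceq I$. Appending the block $(I-AA^\top)^{1/2}$ and zeros gives a matrix $U_\epsilon^\top$ with orthonormal rows and $U_\epsilon^\top z_i=\bar u+\epsilon_iw$.

The function $\frac12[g(U_\epsilon^\top x)-g(U_{-\epsilon}^\top x)]$ belongs to $\mathcal C$ and equals $\epsilon_i(g(u)-g(u'))/2$ at $z_i$. By convexity, $\mathcal C$ realizes every vector of $[-\Lambda/2,\Lambda/2]^n$ on these points.

Let $x$ be uniform on the $z_i$, and let $y$ be an independent Bernoulli variable with mean $1/3$. Then $f_*=0$ and
$$J(f)-J(0)\ge\frac1{3n}\sum_i|f(z_i)|.$$
Let $n_i$ be the number of observations at $z_i$. Let $S$ be the set of points observed exactly once, with label $1$, so that $\mathbb E|S|\ge n/9$. We compare $\hat f$ with an element of $\mathcal C$ that equals $\frac\Lambda21_S$ on the $z_i$:
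$$\sum_in_i|\hat f(z_i)|\ge n\big(\hat J(0)-\hat J(\hat f)\big)\ge\frac{\Lambda|S|}2-1.$$
With probability at least $19/20$, we have $\max_in_i\le C\log n$, and this event contributes at least $n/9-n/20$ to $\mathbb E|S|$. The expected excess risk is therefore at least $c\Lambda/\log n$, as required.

*Case 2: there is no such $g$.*

By subdividing segments, every $g\in\mathcal G$ satisfies $|g(u)-g(u')|\le\Lambda(1+\sqrt n|u-u'|)$ on the ball of radius $1/2$. On that ball, $g$ is thus within $\Lambda$ of the $\Lambda\sqrt n$-Lipschitz function
$$u\mapsto\inf_{|u'|\le1/2}\big\{g(u')+\Lambda\sqrt n\,|u-u'|\big\}.$$
Identify $\mathbb R^s$ with a coordinate subspace of $\mathbb R^d$. For $\nu$ from Lemma 8 and every $f\in\mathcal C$, we get
$$\Big|\int\nu f\Big|\le\Lambda\|\nu\|_1+C\Lambda\sqrt n\,N^{-1-\vartheta}\log N\le\frac{Cc_0}{N\log N}.$$

The function $f_*=c\nu/(N\log N)$ belongs to $\mathcal M(s,1,1)$ and satisfies $\int\nu f_*\ge c'/(N\log N)$. Let $x$ be uniform on the ball of radius $1/2$ of $\mathbb R^s$, and let $y=f_*(x)$. If $c_0$ is small enough, every $f\in\mathcal C$ satisfies
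$$J(f)-J(f_*)=\mathbb E|f(x)-f_*(x)|\ge\frac{c\int\nu\,(f_*-f)}{\|\nu\|_\infty}\ge\frac c{N\log^2N}.$$
This completes the proof. ∎
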